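# Optimal Error Rectification of Quantum Fourier Sampling with Correlated and Coherent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error rectification asks for a short list containing every measurement outcome of ideal probability at least $\theta$, given only the outcomes of a noisy $n$-qubit device. Ma, Su and Deng solved this problem for classical bit flips of strength $\eta\le\theta/10$ (independent) or $\eta\le\theta/20$ (correlated). We solve it for every $\theta$ and every $\eta<1/2$, both for arbitrarily correlated flips and for coherent errors, without calibration. For fixed parameters, our algorithm uses an optimal $O(\log n)$ samples and returns $O(n^r)$ strings, with an explicit exponent $r$. For coherent noise, $r=\lfloor\ln\theta/\ln(4\eta(1-\eta))\rfloor$ is optimal for all parameters. For correlated flips, our exponent is asymptotically optimal as $\theta\to0$, and lists of size independent of $n$ exist exactly when $\theta>\eta/(\eta^2+(1-\eta)^2)$. Consequently, agnostic parity learning to any fixed accuracy takes polynomial time at every noise strength below $1/2$, and it is classically verifiable for Fourier-concentrated functions.

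---

Quantum Fourier sampling (QFS) [1] is one of the simplest sources of advantage in quantum learning. One layer of Hadamard gates applied to a quantum example [2] reveals the large Fourier coefficients of a Boolean function, which are believed to be hard to find from classical random examples. Caro *et al.* [3] showed that a classical client can obtain this advantage from an untrusted server. Ma, Su and Deng [4] extended their protocol to noisy servers. The main theorem of Ref. [4] lists all outcomes of probability at least $\theta$, using at most $2/\theta$ strings, when bits flip independently at a rate $\eta\le\theta/10$. A supplementary version allows correlated flips at $\eta\le\theta/20$. In both versions the noise of the device limits the attainable accuracy.

Stronger noise has been studied for independent flips. Cross, Smith and Smolin [5] learn a single parity under constant depolarizing noise. In population recovery, Batman *et al.* [6] list heavy strings in quasi-polynomial time at any rate below $1/2$. For distributions of small support, De, Saks and Tang [7] obtain polynomial time, and Lovett and Zhang [8] allow unknown rates in quasi-polynomial time. Estimating the probabilities without a support bound needs $\exp(\Omega(n^{1/3}))$ samples [9,10]. Related work clusters shots under mixture models of the noise [11], or recovers a string from a minority of reliable, independently erring raters [12]. A device, however, may flip many qubits together, and its coherent errors make different outcomes interfere.

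In this paper, we remove the condition $\eta=O(\theta)$ for both kinds of error and determine the price in list size. We prove that: (i) one classical search rectifies either kind of noise at every strength below $1/2$; (ii) its list-size exponent is exactly optimal for coherent noise and asymptotically optimal for correlated noise; (iii) under correlated noise, bounded lists are governed by a sharp, explicit threshold. We then apply the search to learning and verification.

The search follows a pattern from agnostic tomography of product states [13]: accept the locally best answer, or guess an exception and amplify. Aaronson's simulation of quantum messages [14] is an earlier argument of this type. We make two changes. Conditioning is replaced by a soft reweighting of the recorded samples, which tolerates correlations. Two-way branchings are counted separately from $n$-way branchings, which gives the sharp exponent.

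***Notations and framework.***—Let $\mathcal X_n=\{0,1\}^n$ with $n\ge2$. An $n$-qubit state $\sigma$ has the ideal distribution $p_0(s)=\langle s|\sigma|s\rangle$ and the heavy set $H=\{s:p_0(s)\ge\theta\}$. An unknown channel $\mathcal N$ acts before the measurement. Write

$$q(x)=\langle x|\mathcal N(\sigma)|x\rangle,\qquad \nu_s(x)=\langle x|\mathcal N(|s\rangle\langle s|)|x\rangle .$$

A rectification algorithm receives independent samples from $q$ and must output a list $L\supseteq H$ with probability at least $1-\delta$. We consider two models of strength $\eta\in(0,1/2)$.

- **Correlated noise:** $q=\sum_sp_0(s)\nu_s$, and $\nu_s(x_i\ne s_i)\le\eta$ for all $s$ and $i$. This is the most general model of Ref. [4]. It includes every Pauli channel and every classical readout channel obeying the bound.
- **Coherent noise:** $\mathcal N$ is any channel with $\nu_s(x_i\ne s_i\text{ for all }i\in T)\le\eta^{|T|}$ for all $s$ and $T\subseteq[n]$. Here $q$ need not be a mixture of the $\nu_s$. The model includes every product of single-qubit channels, such as over-rotations or amplitude damping, that flip a basis state with probability at most $\eta$.

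The algorithm knows only the model and the upper bound $\eta$. Define

$$\kappa(\eta)=\begin{cases}(1-2\eta)\ln\dfrac{1-\eta}{\eta}&\text{(correlated)},\\[2mm] \ln\dfrac1{4\eta(1-\eta)}&\text{(coherent)},\end{cases}\qquad r(\theta,\eta)=\left\lfloor\frac{\ln(1/\theta)}{\kappa(\eta)}\right\rfloor .$$

For $f:\mathcal X_n\to\{0,1\}$, put $g=(-1)^f$ and $\hat g(s)=\mathbb E_x[g(x)(-1)^{s\cdot x}]$. A random example is a pair $(x,f(x))$ with $x$ uniform. The parity $s\cdot x$ has error $(1-\hat g(s))/2$, and agnostic parity learning asks for a parity whose error is within $\varepsilon$ of the minimum. The ideal QFS circuit prepares

$$\frac1{\sqrt2}\Big(|0,0\rangle+\sum_s\hat g(s)|s,1\rangle\Big).\tag{1}$$

We let $\mathcal N$ act on all $n+1$ qubits. Noise preceding the Hadamard layer is absorbed into $\mathcal N$ by conjugation.

***QFS with correlated and coherent noise.***—Our main result follows. Running times count real arithmetic operations, including powers, and $\tilde O$ hides powers of $\log(1/(\zeta\eta\theta))$.

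**Theorem 1.** *Fix $\theta\in(0,1)$ and $\eta\in(0,1/2)$, and let $r=r(\theta,\eta)$. In either model there is a classical rectification algorithm that uses $O(\log(n/\delta))$ samples, runs in time $O(n^{r+1}\log(n/\delta))$, and outputs $O(n^r)$ strings.*

*More precisely, for all parameters and any $\zeta\in(0,1/2]$ with $(1+2\zeta)\eta<1/2$, put $r_\zeta=r((1-\zeta)\theta,(1+2\zeta)\eta)$. The number of samples and the list size satisfy*

$$k=\tilde O\!\left(\frac{\log(n/\delta)}{\zeta^5\eta\theta}\right),\qquad |L|\le N:=(2/\theta)^{96/\zeta^2}(n+1)^{r_\zeta},$$

*and the running time is $\tilde O(Nnk/(\zeta^2\eta))$.*

*Proof idea.* The search guesses some bits of a heavy string and reduces the weight of the samples that contradict them. The normalized total weight, which we call the score, stays above $(1-\zeta)\theta$ while the guesses are correct. If an undecided bit has no strong weighted majority, we try both values, and both lower the score. Otherwise we output the majority string and try each possible exception to it. An exception multiplies the score by about $e^{-\kappa}$, so a branch contains at most $r_\zeta$ exceptions. The full proof is in Supplementary Materials Secs. I and II.

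Thus, at constant $\eta$, the time is $n^{O(1+\log(1/\theta))}\log(2/\delta)$. It is polynomial in both $n$ and $1/\theta$ when $\eta\le\min\{\theta^c,1/16\}$ for any fixed $c>0$: raise $\eta$ to this bound and take $\zeta=1/2$. The next theorem shows that the growth of the list is unavoidable.

**Theorem 2.** *Regardless of its number of samples, every rectification algorithm has expected list size at least $(1-\delta)\binom nt$ on some instance, in each of the following cases.*

1. *The noise is coherent and $t=r(\theta,\eta)$. This holds even if $\mathcal N$ is the same known rotation on every qubit.*
2. *The noise is correlated and $\Pr[\mathrm{Bin}(t,\eta)\ge(1-\eta)t]\ge\theta$. For fixed $\eta$ and $\theta\to0$, this allows $t=(1-o(1))\,r(\theta,\eta)$.*

*Moreover, for fixed $\eta$ and $\delta$, lists of polynomial size require $\Omega(\log n)$ samples in either model.*

*Proof idea.* We construct $\binom nt$ instances with different heavy strings and the same noisy distribution (Sec. III).

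For coherent noise, the optimal list size is therefore $\Theta(n^r)$ for every fixed $\theta$ and $\eta$. On basis states, the rotation in this lower bound produces exactly the statistics of independent flips at rate $\eta$. The obstruction comes entirely from interference.

For correlated noise, a linear program shortens the list further. This lets us locate the exact point at which bounded lists cease to exist.

**Theorem 3.** *Consider correlated noise and let*

$$\theta_c(\eta)=\frac{\eta}{\eta^2+(1-\eta)^2}.$$

1. *For fixed $\eta$ and $\theta>\theta_c(\eta)$, a list of size independent of $n$ can be found in polynomial time from $O(\log(n/\delta))$ samples. For $\theta\le\theta_c(\eta)$, expected size $(1-\delta)n$ is necessary.*
2. *For $\eta\le\theta/5$, a list of size at most $2/\theta$ can be found from $O(\log(n/(\theta\delta))/\theta^2)$ samples in time $\mathrm{poly}(n,1/\theta,\log(1/\delta))$.*
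3. *For $\eta=c\theta$ with $c\in(0,1)$ fixed and $\theta\to0$, size $(1+o(1))/(\theta-\eta)$ suffices. If $\theta=j/K$ and $\eta=(j-1)/(K-1)$ for integers $2\le j<K\le n$, expected size $(1-\delta)(1-\eta)/(\theta-\eta)$ is necessary.*

*Proof idea.* We keep a string only if about a $\theta$ fraction of the samples supports it, with error at most about $\eta$ in every bit. A log-likelihood potential and a second-moment argument bound the number of such strings (Sec. IV).

For example, at $\eta=1\%$, Ref. [4] requires $\theta\ge0.2$ under correlated noise. Bounded lists in fact exist down to $\theta_c\approx0.0102$, and polynomial lists exist for every fixed $\theta>0$.

***Agnostic parity learning with general noise.***—Random examples allow us to discard the spurious entries of a long list. This removes the condition $\eta\le\varepsilon^2/10$ from the learning theorem of Ref. [4].

**Theorem 4.** *Let $\eta<1/2$ and $\varepsilon,\delta\in(0,1)$. Take $k$ and $N$ from Theorem 1 for $n+1$ qubits, $\theta=\varepsilon^2/2$ and failure probability $\delta/2$. In either noise model, agnostic parity learning is possible from $k$ runs of the QFS circuit and $O(\log(N/\delta)/\varepsilon^2)$ random examples, with success probability $1-\delta$. For fixed $\eta$, the time is $n^{O(1+\log(1/\varepsilon))}\log(2/\delta)$.*

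*Proof idea.* List the coefficients of magnitude at least $\varepsilon$, estimate them, and select the largest (Sec. V).

A substantially better exponent would have a purely classical consequence.

**Theorem 5.** *For each $\eta\in(0,1/2)$ there is a fixed correlated noise of strength $\eta$, independent across blocks of $b=O(\eta^{-2})$ qubits, with the following property. Let $c\in(0,1]$, $t\ge1$ and $\varepsilon=c(\eta/2)^t/4$. Suppose a classical algorithm agnostically learns parities on $bm$ bits to accuracy $\varepsilon$ from random examples and noisy QFS outcomes.*

*Then a classical algorithm, with polynomial overhead and using random examples alone, solves this task: given $G:\mathcal X_m\to\{\pm1\}$ with $\hat G(S)\ge c$ for some $S$ of weight $t$, find $S'$ with $|\hat G(S')|\ge2\varepsilon$.*

*Proof idea.* After $G$ is composed with majority gates, a local channel makes the QFS output independent of $G$ (Sec. VI).

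This task includes learning $t$-sparse parities with noise, for which the best algorithms we know take time $m^{\Theta(t)}$ [15]. A learner with exponent $o(\log(1/\varepsilon))$ would reduce this to $m^{o(t)}$.

***Classical verification with general noise.***—The server can bear the whole cost of rectification, so the client's work need not depend on the noise.

**Theorem 6.** *Let $\tau,\varepsilon,\delta\in(0,1)$, and suppose that $\sum_{s:|\hat g(s)|<\tau}\hat g(s)^2\le\varepsilon^2/4$. There is a one-round protocol for agnostic parity learning whose classical verifier uses random examples and time $\mathrm{poly}(n,1/\tau,1/\varepsilon,\log(1/\delta))$. It satisfies:*

- ***Completeness:*** *For every fixed $\eta<1/2$ and either noise model, an honest prover with a noisy QFS circuit makes the verifier output a correct answer with probability at least $1-\delta$. This prover runs in time $n^{O(1+\log(1/\tau))}\log(2/\delta)$.*
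- ***Soundness:*** *No prover makes the verifier output an incorrect answer with probability above $\delta$.*

*Proof idea.* The prover shortens its list using examples sent by the verifier. The verifier then applies the Fourier-weight test of Ref. [3] (Sec. VII).

Reference [4] requires $\eta\le\tau^2/10$ and no Fourier weight at all below $\tau$. Our promise also admits a parity with an $\varepsilon^2/16$ fraction of its values flipped, taking $\tau=1/2$. It therefore contains instances of learning parity with constant noise, in a regime where both parties run in polynomial time.

***Discussion.***—The two models cannot be merged by assuming only single-qubit error bounds for a general channel. For any $s\ne0$, a rotation in the span of $|0\rangle$ and $|s\rangle$ sends $\sqrt{1-\eta}\,|0\rangle+\sqrt\eta\,|s\rangle$ to $|0\rangle$. It disturbs each basis state with probability at most $\eta$, yet it erases $s$. Under that assumption alone, $\eta\ge\theta$ forces exponential lists.

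Several questions remain. For correlated noise, our bounds give the exact exponent when $\theta>\theta_c$ or $e^{-(t+1)\kappa}<\theta\le\eta^t$ for an integer $t$, but they leave gaps at some other parameters. The prefactor $(2/\theta)^{96/\zeta^2}$ is not optimized, and in the weak-noise regime the time bound of Ref. [4] depends more mildly on $1/\theta$. Finally, Theorem 2 concerns general input states. We do not know whether the states (1) admit a smaller exponent.

---

# Supplementary Materials

We give complete proofs of Theorems 1–6. Throughout, $[\,\cdot\,]$ around a condition denotes its indicator, $\hat{\mathbb E}$ denotes the average over the $k$ samples, and

$$\theta_1=(1-\zeta)\theta,\quad \eta_1=(1+\zeta)\eta,\quad \eta_2=(1+2\zeta)\eta,\quad \lambda=\frac{96}{\zeta^2},\quad d=\left\lfloor\frac{32\ln(1/\theta_1)}{\zeta^2\eta}\right\rfloor+1 .$$

## I. Lemmas

The first lemma shows that every guess lowers the score. The next two show that correct guesses never lower it too far.

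For $z\in(0,1]$ and $a\in[\eta_2,1-\eta_2]$, put $R(a)=\frac{\eta_1(1-a)}{a(1-\eta_1)}$ and define

$$\begin{aligned}M(z)&=z^{\eta_1},& z(a)&=R(a)&&\text{(correlated)},\\ M(z)&=(1-\eta_1+\eta_1/z)^{-1},& z(a)&=\sqrt{R(a)}&&\text{(coherent)}.\end{aligned}$$

In both models let $\phi(a)=(1-a+az(a))/M(z(a))$.

**Lemma S1.** *For $a\in[\eta_2,1-\eta_2]$,*

$$\eta^2\le z(a)\le1,\qquad \phi(a)\le e^{-\zeta^2a/32},\qquad \phi(a)^\lambda\le1-a .$$

*Moreover, $\phi(1-\eta_2)\le e^{-\kappa(\eta_2)}\le4\eta_2(1-\eta_2)$.*

*Proof.* We have $\eta^2\le R(a)\le\eta_1/\eta_2\le1-\zeta/2$, which gives the first claim. Substitution yields

$$\phi_{\rm cor}(a)=\Big(\frac a{\eta_1}\Big)^{\eta_1}\Big(\frac{1-a}{1-\eta_1}\Big)^{1-\eta_1},\qquad \phi_{\rm coh}(a)=\Big(\sqrt{a\eta_1}+\sqrt{(1-a)(1-\eta_1)}\Big)^2 .$$

The weighted AM–GM inequality, applied to $\sqrt{\phi_{\rm cor}}$, shows that $\phi_{\rm cor}\le\phi_{\rm coh}$. The second claim then follows from

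$$1-\phi_{\rm coh}(a)=a(1-\eta_1)\big(1-\sqrt{R(a)}\big)^2\ge\frac a2\Big(\frac\zeta4\Big)^2 .$$

For $a\le15/16$, the second claim gives $\phi(a)^\lambda\le e^{-3a}\le1-a$. The last step holds at both endpoints of $[0,15/16]$, and hence throughout by convexity. For $a>15/16$, the bound $\eta_1\le1-a$ gives $\phi_{\rm coh}(a)\le4(1-a)\le\sqrt{1-a}$. Since $\lambda\ge2$, the third claim follows.

Both formulas for $\phi$ increase with $\eta_1$ while $\eta_1\le a$. Indeed, $\partial_{\eta_1}\ln\phi_{\rm cor}=-\ln R\ge0$, and $\phi_{\rm coh}=\cos^2(\arcsin\sqrt a-\arcsin\sqrt{\eta_1})$. Taking $a=1-\eta_2$ and raising $\eta_1$ to $\eta_2$ turns each formula into the corresponding $e^{-\kappa(\eta_2)}$. The final inequality is again $\phi_{\rm cor}\le\phi_{\rm coh}$. ∎

For $J\subseteq[n]$ and $z\in(0,1]^J$, set

$$Y_{s,J,z}(x)=\prod_{i\in J}\frac{z_i^{[x_i\ne s_i]}}{M(z_i)} .$$

Call the samples *good* if

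$$\hat{\mathbb E}\,Y_{s,J,z}\ge\theta_1\qquad\text{for all }s\in H,\ |J|\le d,\ z\in[\eta^2,1]^J.\tag{S1}$$

This condition is uniform in $J$ and $z$, so the algorithm may choose them after seeing the samples.

Call a string $s$ *$(\theta,\eta)$-feasible* if there is a $[0,1]$-valued weight $w_s$ on the samples with

$$\hat{\mathbb E}\,w_s=\theta,\qquad \hat{\mathbb E}\big(w_s\,[x_i\ne s_i]\big)\le\eta\theta\quad\text{for all }i.\tag{S2}$$

**Lemma S2.** *Under correlated noise, $k=O(\log(n/(\theta\delta))/(\zeta^2\eta\theta))$ samples suffice for the following to hold with probability $1-\delta$: every $s\in H$ is $(\theta_1,\eta_1)$-feasible, and the samples are good.*

*Proof.* Generate each sample by drawing an origin $s\sim p_0$ and then $x\sim\nu_s$. Fix $s\in H$. By the Chernoff bound, at least $\theta_1k$ samples have origin $s$, except with probability $e^{-\zeta^2\theta k/2}$. Condition on origins for which this holds. For each $i$, at most an $\eta_1$ fraction of these samples have $x_i\ne s_i$, except with probability $e^{-\zeta^2\eta\theta_1k/3}$.

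Take a union bound over $i$ and over the at most $1/\theta$ heavy strings. The indicator of origin $s$, scaled down to mean $\theta_1$, is then a valid weight $w_s$.

Under the probability weights $w_s/\theta_1$, the mean of $\ln Y_{s,J,z}=\sum_{i\in J}([x_i\ne s_i]-\eta_1)\ln z_i$ is nonnegative, because $\ln z_i\le0$. Jensen's inequality gives $\hat{\mathbb E}Y_{s,J,z}\ge\hat{\mathbb E}(w_sY_{s,J,z})\ge\theta_1$. ∎

**Lemma S3.** *Under coherent noise, $k=\tilde O(\log(n/\delta)/(\zeta^5\eta\theta))$ samples are good with probability $1-\delta$.*

*Proof.* The fidelity $\|\sqrt\rho\sqrt{\rho'}\|_1$ does not decrease when one channel is applied to both states [16]. Apply this to $\sigma$ and $|s\rangle\langle s|$, with the channel $\mathcal N$ followed by measurement. For $s\in H$ we obtain $\sum_x\sqrt{q(x)\nu_s(x)}\ge\sqrt\theta$. By Cauchy–Schwarz, every positive function $W$ therefore satisfies

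$$\mathbb E_qW\cdot\mathbb E_{\nu_s}W^{-1}\ge\theta.\tag{S3}$$

Fix $Y=Y_{s,J,z}$. The product $\prod_{i\in J}\big(1+(1/z_i-1)[x_i\ne s_i]\big)$ expands with nonnegative coefficients. Applying the noise assumption to each term gives

$$\mathbb E_{\nu_s}Y^{-1}\le\prod_{i\in J}M(z_i)\big(1+(1/z_i-1)\eta_1\big)=1 .$$

Put $\xi=\zeta/3$ and $W=\min\{Y,1/\xi\}$. Then $\mathbb E_{\nu_s}W^{-1}\le1+\xi$, so (S3) gives $\mathbb E_qW\ge(1-\xi)\theta$. The Chernoff bound for $\xi W\in[0,1]$ shows that

$$\hat{\mathbb E}Y\ge\hat{\mathbb E}W\ge(1-\xi)^2\theta,\tag{S4}$$

except with probability $e^{-\xi^3\theta k/4}$.

Now restrict each $z_i$ to the grid $\{e^{-j\xi/d}:0\le j<\Gamma\}$, where $\Gamma=\lceil2d\ln(1/\eta)/\xi\rceil+1$. There are at most $\theta^{-1}(1+n\Gamma)^d$ triples $(s,J,z)$. Hence (S4) holds for all of them with probability $1-\delta$ for some

$$k=O\!\left(\frac{d\log(n\Gamma)+\log(1/(\theta\delta))}{\zeta^3\theta}\right),$$

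which is within the stated bound.

For general $z\in[\eta^2,1]^J$, round each coordinate down to a grid point $z_i'$. Since $M(z)/z$ is decreasing, $M(z_i')/M(z_i)\ge z_i'/z_i\ge e^{-\xi/d}$. Thus $Y_{s,J,z}\ge e^{-\xi}Y_{s,J,z'}$ pointwise, and $\hat{\mathbb E}Y_{s,J,z}\ge(1-\xi)^3\theta\ge\theta_1$. ∎

## II. Proof of Theorem 1

A node of the search consists of a set $J$, guessed bits $s_J$, and a positive weight function $Y$. Its *score* is $\hat{\mathbb E}Y$. Its child $(i,b,z)$ adds $i$ to $J$, sets $s_i=b$, and multiplies $Y$ by $z^{[x_i\ne b]}/M(z)$.

> **Algorithm S1 (Reweighting search).** Start with $L=\emptyset$ and visit the root $J=\emptyset$, $Y=1$. To visit a node:
>
> 1. If its score is below $\theta_1$, return. Otherwise call the node *live*.
> 2. For $i\notin J$ and $b\in\{0,1\}$, compute $a_{i,b}=\hat{\mathbb E}(Y\,[x_i\ne b])/\hat{\mathbb E}Y$.
> 3. *Split node.* If $\eta_2<a_{i,0}<1-\eta_2$ for some $i\notin J$, take the first such $i$. Visit the children $(i,b,z(a_{i,b}))$ for $b=0,1$.
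> 4. *Settled node.* Otherwise each $i\notin J$ has a unique $b_i$ with $a_{i,b_i}\le\eta_2$. Add to $L$ the string that extends $s_J$ by these bits. For every $i\notin J$, visit the child $(i,1-b_i,z(1-\eta_2))$.

Passing to the child $(i,b,z)$ multiplies the score by $(1-a_{i,b}+a_{i,b}z)/M(z)$. At a split node this factor equals $\phi(a_{i,b})$. At a settled node the child has $a_{i,b}\ge1-\eta_2$, so the factor is at most $\phi(1-\eta_2)\le e^{-\kappa(\eta_2)}$. By Lemma S1, every factor is at most $e^{-\zeta^2\eta/32}$. Consequently, a live node has depth less than $d$ and at most $r_\zeta$ settled proper ancestors.

*Correctness.* By Lemma S2 or S3, the samples are good with probability $1-\delta$. Assume this and fix $s\in H$. By (S1) and the first claim of Lemma S1, every node of depth at most $d$ whose guesses agree with $s$ is live. If such a node is split, one of its children agrees with $s$. If it is settled, it either outputs $s$ or has a child that agrees with $s$. No node of depth $d$ is live, so following these children must output $s$.

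*List size.* Consider a random descent from the root. At a split node it takes child $b$ with probability $1-a_{i,b}$, and these two probabilities sum to one. At a settled node it takes a uniformly random child, if there is one.

Lemma S1 gives $1-a_{i,b}\ge\phi(a_{i,b})^\lambda$, and steps from settled nodes do not increase the score. A live node with $j$ settled proper ancestors is therefore reached with probability at least

$$(\text{score})^\lambda\,n^{-j}\ge(\theta/2)^\lambda n^{-j}.\tag{S5}$$

A descent meets at most one settled node with a given $j$, so there are at most $(2/\theta)^\lambda n^j$ such nodes. Each outputs one string, and

$$|L|\le(2/\theta)^\lambda\sum_{j=0}^{r_\zeta}n^j\le N .$$

*Time complexity.* By (S5), each live node is reached with probability at least $1/N$. Each depth thus contains at most $N$ live nodes. Processing one of them, including the weights and scores of its children, costs $O(nk)$. The total is $O(dNnk)$.

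*Fixed parameters.* As $\zeta\downarrow0$, the ratio $\ln(1/\theta_1)/\kappa(\eta_2)$ decreases to $\ln(1/\theta)/\kappa(\eta)$. The floor function is right-continuous, so $r_\zeta=r$ for some $\zeta>0$ depending only on $\theta$ and $\eta$. This gives the first statement of the theorem. ∎

## III. Proof of Theorem 2

Suppose that every $s$ in a set $C$ is heavy in some instance, and that all these instances have the same noisy distribution $q$. On samples from $q$, a rectification algorithm must list each $s\in C$ with probability at least $1-\delta$. Hence

$$\mathbb E|L|\ge(1-\delta)|C|.\tag{S6}$$

Write $B_\gamma$ for the law of $n$ independent bits of mean $\gamma$. Write $1_S$ for the indicator string of $S$, and $\Delta_s$ for the point mass at $s$.

*Coherent noise.* Let $U_\alpha$ be the real rotation with $U_\alpha|0\rangle=\cos\alpha|0\rangle+\sin\alpha|1\rangle$. Choose $\sin^2\alpha=\eta$ and let $\mathcal N$ apply $U_\alpha^{\otimes n}$. On a basis state, the measured bits flip independently with probability $\eta$, so this is coherent noise of strength $\eta$.

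For $|S|=t$, prepare $U_{-2\alpha}|0\rangle$ on the qubits in $S$ and $|0\rangle$ elsewhere. Then

$$p_0(1_S)=\sin^{2t}(2\alpha)=(4\eta(1-\eta))^t\ge\theta .$$

After the noise, each qubit is in one of the states $U_{\pm\alpha}|0\rangle$. Thus $q=B_\eta$ for every $S$, and (S6) applies.

*Correlated noise.* We use the following construction.

**Lemma S4.** *Let $q$ and $\mu$ be distributions with $\theta\mu\le q$ pointwise and $\mu(x_i\ne s_i)\le\eta$ for all $i$. Then $s$ is heavy in an instance with correlated noise of strength $\eta$ and noisy distribution $q$.*

*Proof.* Put $p_0=q-\theta\mu+\theta\Delta_s$, so that $p_0(s)\ge\theta$. The channel measures its input and leaves every string other than $s$ unchanged. With probability $\theta/p_0(s)$, it replaces $s$ by a sample from $\mu$. Each bit flips with probability at most $\eta$, and the output law is $p_0-\theta\Delta_s+\theta\mu=q$. ∎

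Take $q=B_\eta$. For $|S|=t$, let $\mu$ be $q$ conditioned on having at least $(1-\eta)t$ ones in $S$. The hypothesis gives $\theta\mu\le q$. By symmetry, each bit in $S$ has mean at least $1-\eta$ under $\mu$. Every other bit has mean $\eta$. Lemma S4 applies to $s=1_S$, and (S6) gives the bound.

By Stirling's formula, $\Pr[\mathrm{Bin}(t,\eta)\ge(1-\eta)t]=e^{-(\kappa(\eta)+o(1))t}$ as $t\to\infty$. This gives the asymptotic statement.

*Samples.* Let $\sigma=|s\rangle\langle s|$ with $s$ uniform, and flip the bits independently at rate $\eta$. This noise belongs to both models. Given $k\ge1$ samples, the bits of $s$ are independent, and each value of each bit has posterior probability at least $\eta^k$. The success probability is thus at most $e^{-n\eta^k}\,\mathbb E|L|$. A polynomial list forces $n\eta^k=O(\log n)$, so $k=\Omega(\log n)$. ∎

## IV. Proof of Theorem 3

We first count feasible strings. Part (a) uses the log-likelihood of a mixture as a potential. Parts (b) and (c) adapt the proof of the Johnson bound.

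**Lemma S5.** *Let $C$ be a set of $K$ strings, each $(\theta,\eta)$-feasible for the same samples.*

*(a) If $\theta>\theta_c(\eta)$, then $K$ is bounded by a function of $\theta$ and $\eta$.*

*(b) $K(\theta-2\eta)\le1$.*

*(c) If $\eta\log_2K\le1$, then $K\big((1-\eta\log_2K)^2\theta-\eta\big)\le1$.*

*Proof.* (a) There are strings $s^1,\dots,s^m\in C$ with $m>\log_2K$, and coordinates $i_1,\dots,i_m$, such that $s^j$ differs at $i_j$ from all earlier strings. To find them, split $C$ on a nonconstant coordinate, recurse in the larger part, and append a string from the other part. Let $w_j$ be the weight of $s^j$ in (S2).

Put $\gamma=\eta/(1-\eta)$. For $\beta>0$, define functions on the samples by

$$u_0=\gamma,\qquad u_j=\frac{u_{j-1}+\beta w_j}{1+\beta}.$$

They take values in $(0,1]$. Fix $j$, let $I=[x_{i_j}=s^j_{i_j}]$, and put $y=\hat{\mathbb E}(w_jI)\ge(1-\eta)\theta$. For $l<j$, (S2) gives $\hat{\mathbb E}(w_jw_lI)\le\eta\theta\le\gamma y$. Since $u_{j-1}$ is a convex combination of $\gamma,w_1,\dots,w_{j-1}$, we obtain

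$$\hat{\mathbb E}(w_ju_{j-1}I)\le\gamma y.\tag{S7}$$

Now

$$\hat{\mathbb E}\ln\Big(1+\frac{\beta w_j}{u_{j-1}}\Big)\ge\hat{\mathbb E}\Big(w_j\ln\Big(1+\frac\beta{u_{j-1}}\Big)\Big)\ge y\ln\Big(1+\frac\beta\gamma\Big)+(\theta-y)\ln(1+\beta).$$

The first step is concavity in $w_j\in[0,1]$. For the second, $u\mapsto\ln(1+\beta/u)$ is convex and decreasing. We apply Jensen's inequality and (S7) where $I=1$, and we use $u_{j-1}\le1$ where $I=0$.

The right side increases with $y$. Subtracting $\ln(1+\beta)$ therefore gives

$$\hat{\mathbb E}\ln u_j-\hat{\mathbb E}\ln u_{j-1}\ge F(\beta):=(1-\eta)\theta\ln(1+\beta/\gamma)-(1-\eta\theta)\ln(1+\beta).$$

We have $F(0)=0$ and $F'(0)=\theta/\theta_c-1>0$. Choose $\beta$, depending only on $\theta$ and $\eta$, with $F(\beta)>0$. Summing over $j$ and using $u_m\le1$ yields $\log_2K<m\le\ln(1/\gamma)/F(\beta)$.

(b) Suppose that functions $v_s$ with values in $[0,1]$ satisfy $0\le A\theta\le\hat{\mathbb E}v_s\le\theta$ and $\hat{\mathbb E}(v_sv_{s'})\le D\theta$ for $s\ne s'$. Then $(KA\theta)^2\le\hat{\mathbb E}\big((\sum_sv_s)^2\big)\le K\theta+K^2D\theta$, so

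$$K(A^2\theta-D)\le1.\tag{S8}$$

At a coordinate where $s$ and $s'$ differ, every sample contradicts one of them. Thus $v_s=w_s$ qualifies with $A=1$ and $D=2\eta$.

(c) Split $C$ recursively on nonconstant coordinates until only singletons remain. At each split call the smaller side light, breaking ties arbitrarily. Each $s$ lies on the light side at most $\log_2K$ times. Let $v_s$ equal $w_s$ on the samples that agree with $s$ at all these coordinates, and zero elsewhere. By (S2), we may take $A=1-\eta\log_2K$.

Suppose $s$ and $s'$ separate at coordinate $i$, with $s$ on the light side. Then $v_sv_{s'}\le w_{s'}\,[x_i\ne s'_i]$, so we may take $D=\eta$. Apply (S8). ∎

*Upper bounds.* Run Algorithm S1 with the sample size of Lemma S2. Keep only the $(\theta_1,\eta_1)$-feasible strings, testing (S2) by linear programming. By Lemma S2 and Sec. II, all of $H$ remains with probability $1-\delta$.

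For item 1, choose $\zeta$ so small that $\theta_1>\theta_c(\eta_1)$, and apply Lemma S5(a).

For item 2, raise $\eta$ to $\theta/5$ and take $\zeta=1/14$. Then $\theta_1-2\eta_1=\theta/2$, so Lemma S5(b) gives $|L|\le2/\theta$. Also $e^{-\kappa(\eta_2)}\le4\eta_2=32\theta/35<13\theta/14=\theta_1$. Hence $r_\zeta=0$, and the time is polynomial.

For item 3, let $\zeta\to0$ as $\theta\to0$, and fix $\xi>0$. Suppose $K=\lceil(1+\xi)/(\theta-\eta)\rceil$ strings were $(\theta_1,\eta_1)$-feasible. Then $\eta_1\log_2K\to0$, and the left side in Lemma S5(c) would tend to $1+\xi$. This is impossible for small $\theta$.

*Lower bounds.* For item 1, put $\gamma=\eta/(1-\eta)$ and

$$q=\eta\theta_c\Delta_0+(1-\eta\theta_c)B_\gamma,\qquad \mu_i=\eta\Delta_0+(1-\eta)B_\gamma(\,\cdot\mid x_i=1).$$

Under $\mu_i$, every bit differs from $1_{\{i\}}$ with probability exactly $\eta$. The definition of $\theta_c$ gives $\theta_c(1-\eta)/\gamma=1-\eta\theta_c$, so $\theta\mu_i\le q$ whenever $\theta\le\theta_c$. Apply Lemma S4 and (S6) to these $n$ strings.

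For item 3, let $q$ be uniform on the strings of weight $j$ supported in $[K]$. For $i\in[K]$, let $\mu_i=q(\,\cdot\mid x_i=1)$. Then $\theta\mu_i\le q$, and every bit differs from $1_{\{i\}}$ with probability at most $(j-1)/(K-1)=\eta$. Lemma S4 and (S6) apply to $K=(1-\eta)/(\theta-\eta)$ strings. ∎

## V. Proof of Theorem 4

By (1), the outcome $(s,1)$ has ideal probability $\hat g(s)^2/2$. With probability $1-\delta/2$, Theorem 1 therefore gives a set $L'=\{s:(s,1)\in L\}$ of at most $N$ strings that contains every $s$ with $|\hat g(s)|\ge\varepsilon$.

The remaining step is as in Refs. [3,4]. For $s\in L'$, let $\tilde g(s)$ be the average of $g(x)(-1)^{s\cdot x}$ over the random examples. Set $\tilde g=0$ elsewhere. Hoeffding's inequality and a union bound give $\|\tilde g-\hat g\|_\infty\le\varepsilon$, except with further probability $\delta/2$.

A maximizer $s_0$ of $\tilde g$ over $\mathcal X_n$ then satisfies $\hat g(s_0)\ge\max_s\hat g(s)-2\varepsilon$, so its error is within $\varepsilon$ of the minimum. To find it, inspect $L'$ and one string outside $L'$, if such a string exists. For fixed $\eta$, any fixed admissible $\zeta$ gives $N=n^{O(1+\log(1/\varepsilon))}$ and the stated time. ∎

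## VI. Proof of Theorem 5

For odd $b$, let $h=(-1)^{\mathrm{Maj}}$ on $b$ bits. Then $\hat h(0)=0$. Let $a_b$ be the probability that a given bit is pivotal for the majority. For each $i$,

$$\hat h(1_{\{i\}})=\sum_{u:u_i=1}\hat h(u)^2=a_b=\binom{b-1}{(b-1)/2}2^{1-b}.$$

Choose the least odd $b$ with $a_b\le\eta$. Since $a_b=\Theta(b^{-1/2})$ and $a_{b+2}/a_b=b/(b+1)\ge1/2$, we have $b=O(\eta^{-2})$ and $a_b\ge\eta/2$.

Divide the first $bm$ measured bits into $m$ blocks. The noise replaces each all-zero block by an independent sample from the distribution $\hat h^2$. It leaves the other blocks and the last qubit unchanged. On every input, each bit flips with probability at most $a_b\le\eta$.

Given $G$, define $g(x^1,\dots,x^m)=G(\mathrm{Maj}(x^1),\dots,\mathrm{Maj}(x^m))$. With $S(s)=\{j:s^j\ne0\}$, expanding $G$ gives

$$\hat g(s)=\hat G(S(s))\prod_{j\in S(s)}\hat h(s^j).\tag{S9}$$

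Condition an ideal QFS outcome on its last bit and on its set of nonzero blocks. By (1) and (S9), these blocks are independent samples from $\hat h^2$. The noise fills the remaining blocks with the same law. A noisy outcome thus consists of $m$ independent samples from $\hat h^2$ and an independent fair bit, which can be generated without knowing $G$.

A random example of $G$ yields one of $g$: choose each block uniformly among the strings with the prescribed majority. We can therefore simulate the learner on $g$.

By (S9), $\max_s\hat g(s)\ge ca_b^t\ge4\varepsilon$. When the learner succeeds, its output $s_0$ has $\hat g(s_0)\ge2\varepsilon$. Applying (S9) again gives $|\hat G(S(s_0))|\ge2\varepsilon$. ∎

## VII. Proof of Theorem 6

The protocol has three steps.

1. The verifier sends $O((n+\log(1/\delta))/\tau^2)$ random examples. The prover applies Theorem 1 to its QFS outcomes, with $\theta=\tau^2/2$ and failure probability $\delta/3$. It returns the set $A$ of all $s$ with $(s,1)\in L$ whose empirical coefficient on the examples has magnitude at least $3\tau/4$.
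2. The verifier rejects if $|A|>4/\tau^2$. Otherwise it uses fresh examples to compute estimates $\tilde g(s)$ for $s\in A$, all accurate to $\tau\varepsilon^2/24$ with probability $1-\delta/3$. It rejects if $\sum_{s\in A}\tilde g(s)^2<1-\varepsilon^2/2$.
3. The verifier sets $\tilde g=0$ outside $A$ and outputs a maximizer of $\tilde g$ over $\mathcal X_n$.

The time bounds follow from Hoeffding's inequality and Theorem 1. When the estimates in Step 2 are accurate, their Euclidean error on $A$ is at most $\varepsilon^2/12$. Since $\|\hat g\|_2=1$,

$$\Big|\sum_{s\in A}\tilde g(s)^2-\sum_{s\in A}\hat g(s)^2\Big|\le\frac{\varepsilon^2}{12}\Big(2+\frac{\varepsilon^2}{12}\Big)\le\frac{\varepsilon^2}4.\tag{S10}$$

*Soundness.* Fix any $A$, and suppose the estimates in Step 2 are accurate. If the verifier accepts, (S10) shows that the Fourier weight outside $A$ is at most $3\varepsilon^2/4$. Hence $\|\tilde g-\hat g\|_\infty\le\varepsilon$, and the output is correct as in Sec. V. An incorrect output therefore has probability at most $\delta/3$.

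*Completeness.* With probability $1-\delta/3$, the examples in Step 1 estimate all $2^n$ coefficients to within $\tau/4$. Suppose this holds, the rectification succeeds, and the estimates in Step 2 are accurate. These events occur together with probability at least $1-\delta$.

Then $A$ contains every $s$ with $|\hat g(s)|\ge\tau$ and no $s$ with $|\hat g(s)|<\tau/2$. Parseval's identity gives $|A|\le4/\tau^2$, and the promise gives $\sum_{s\in A}\hat g(s)^2\ge1-\varepsilon^2/4$. By (S10) the verifier accepts, and its output is correct by the soundness argument. ∎
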